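\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\mb}{\mathbf}
\newcommand{\pt}{\partial}
\newcommand{\eps}{\varepsilon}

\title[The critical exponent for limiting spherical heat kernels]{The critical exponent for the Gaussian limit of the heat kernel measures on high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a time $t>0$ and a number $k$ of coordinates. Doan and O'Dorney proved that the recentered heat kernel measures based at the north pole of $S^{N-1}(\sqrt N)$ converge to a Gaussian measure when tested on polynomials in the first $k$ coordinates. We show that the convergence holds on the whole Gaussian space $L^p$ if and only if $p\ge p_c(t)$. The exponent $p_c(t)$ is explicit, does not depend on $k$, and decreases from $\infty$ to $1$ as $t$ increases. Below it, we give a function whose integrals grow exponentially in $N$. At $p_c(t)$ the convergence is not uniform on the unit ball of $L^p$, and above it the uniform error has exact order $N^{-1/2}$. We also show that the $L^2$ norms of all polynomials of degree at most $n$ agree asymptotically under the two measures exactly when $n=o(N^{1/3})$.
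\end{abstract}

\maketitle

\section{Introduction and Statement of the Main Theorem}

\subsection{Introduction}
The first $k$ coordinates of a uniform point on $S^{N-1}(\sqrt N)$ are asymptotically independent standard Gaussians. This classical limit tolerates very large test functions. The ratio of the marginal density to the Gaussian density stays bounded (see Diaconis and Freedman \cite{DF}), so the spherical means of every Gaussian-integrable function converge. Alam \cite{Alam} gives a nonstandard proof for functions in $L^p$ with $p>1$, and Peterson and Sengupta \cite{PS} treat slices of the sphere.

Doan and O'Dorney replaced the uniform measure by the heat kernel measure at a finite time. Let $\mu_N$ be the law of the first $k$ coordinates of Brownian motion on $S^{N-1}(\sqrt N)$ at time $t$, with generator $\frac12\Delta$ and started at the north pole, after its mean has been subtracted. Let $\gamma$ be the centered Gaussian measure on $\R^k$ with independent coordinates $x_1,\dots,x_k$ of variances $v,w,\dots,w$, where
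\[
v=1-e^{-t}-te^{-t},\qquad w=1-e^{-t}.
\]

\begin{thm}[{\cite[Thm.~1.2]{DO}}]\label{thm:DO}
For fixed $t>0$ and $k\ge1$, and every polynomial $f$ on $\R^k$,
\begin{equation}\label{eqn:limit}
\lim_{N\to\infty}\int f\,d\mu_N=\int f\,d\gamma .
\end{equation}
\end{thm}

Their proof gives an error $O(N^{-1/2})$ for each polynomial, and they deduce weak and Wasserstein convergence. It is natural to ask whether \eqref{eqn:limit} extends to $L^1(\gamma)$, as it does for the uniform measure. One would at least expect it on $L^2(\gamma)$, since Gaussian $L^2$ spaces are the setting for the spectral convergence of spheres \cite{Takatsu} and for the large-$N$ Segal--Bargmann transform \cite{Doan}.

\medskip

In this work we show that the extension to $L^1(\gamma)$ is false at every time, and that the extension to $L^2(\gamma)$ is true only from a critical time on. For fixed $t$ and $k$ we find exactly which spaces $L^p(\gamma)$ are admissible (Theorem~\ref{thm:main}) and how fast the degree of a polynomial may grow (Theorem~\ref{thm:degree}). The obstruction in $L^p$ lies beyond the equator. The Brownian motion is exponentially unlikely to be there at time $t$, but on a certain parallel the Gaussian limit underestimates its density by an exponential factor. Functions of $x_2,\dots,x_k$ alone do not detect this (Proposition~\ref{prop:orth}).

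The closest result we know of this kind concerns sums of i.i.d.\ random variables. Bobkov, Chistyakov and G\"otze \cite{BCG} showed that the central limit theorem in R\'enyi divergence of order $q$ is governed by a sub-Gaussian inequality with constant $q/(q-1)$. Our exponent is the best constant in an analogous inequality between rate functions.

To decide the case $p=p_c(t)$ we need the heat kernel up to a factor $1+o(1)$ as $N\to\infty$, on the whole sphere. The sharp bounds of Nowak, Sj\"ogren and Szarek \cite{NSS}, and their explicit versions in \cite{NPS}, have constants that depend on the dimension. We therefore derive the formula we need in Section~\ref{sec:pde}. The ansatz is the classical WKB one (see \cite{FW,Molchanov}), with $1/N$ as the small parameter. We justify it by the parabolic maximum principle, which was applied to Jacobi heat kernels in \cite{NS}. Section~\ref{sec:rate} studies the resulting rate function, and Section~\ref{sec:proof} proves the limit theorems. Appendix~\ref{apd:small} contains the small-time estimates, and Appendix~\ref{apd:pc} treats the dependence of $p_c$ on $t$.

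\subsection{Notations}\label{sec:notations}
Write $\mb x=(x_1,\mb y)\in\R\times\R^{k-1}$ and $\xi_0=e^{-t/2}$, so that $w=1-\xi_0^2$. The mean subtracted from the first coordinate is $m(t,N)=\sqrt N\,\xi_0\,e^{t/(2N)}$, see \cite{DO}. We write $u$ for the density of $\gamma$, $h_N=d\mu_N/d\gamma$, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. Variables in subscripts denote partial derivatives.

For $a>0$ and $E\in\R$, put $\lambda=\sqrt E$ and
\[
Y=\frac{\sinh a\lambda}{\lambda},\qquad X=\cosh a\lambda-Y,\qquad Q=X-\frac{E-1}{2}\,Y .
\]
These are even in $\lambda$, so they are real entire functions of $E$. For each $\xi\in[-1,1]$ the equation $X(a,E)=\xi$ has exactly one solution $E=E(a,\xi)>-\pi^2/a^2$ (Lemma~\ref{lem:E}). Taking $a=t/2$ and this value of $E$, define the \emph{rate function} and the \emph{critical exponent}
\begin{equation}\label{eqn:pc}
I(\xi)=-\frac{t(1+E)}4-\log Q,\qquad
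p_c(t)=\sup_{\substack{-1<\xi<1\\ \xi\ne\xi_0}}\ \frac{(\xi-\xi_0)^2}{v\,I(\xi)} .
\end{equation}
We will see that $I>0$ away from $\xi_0$ and that $1<p_c(t)<\infty$. Finally, set
\[
\delta_N(p)=\sup_{\|f\|_p\le1}\left|\int f\,d\mu_N-\int f\,d\gamma\right| .
\]

\subsection{Statement of the Main Theorem and corollaries}

\begin{thm}\label{thm:main}
Fix $t>0$, $k\ge1$ and $1\le p<\infty$. Then \eqref{eqn:limit} holds for every $f\in L^p(\gamma)$ if and only if $p\ge p_c(t)$. Moreover:
\begin{enumerate}[(i)]
\item If $p<p_c(t)$ and $1/p_c(t)<\beta<1/p$, then
\[
f_\beta(\mb x)=\exp\left(\frac{\beta x_1^2}{2v}\right)
\]
belongs to $L^p(\gamma)$, and $\int f_\beta\,d\mu_N\ge e^{cN}$ for some $c>0$ and all large $N$.
\item If $p=p_c(t)$, then $\delta_N(p)$ converges to a finite positive limit.
\item If $p>p_c(t)$, then $\sqrt N\,\delta_N(p)$ converges to a finite positive limit.
\end{enumerate}
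\end{thm}

\begin{thm}\label{thm:pc}
The function $p_c$ is smooth and strictly decreasing on $(0,\infty)$, and
\[
\lim_{t\to0}t\,p_c(t)=2\max_{0<\theta\le\pi}\frac{(1-\cos\theta)^2}{\theta^2},\qquad
\lim_{t\to\infty}e^t\big(p_c(t)-1\big)=2 .
\]
\end{thm}

In particular, there is a unique time $t_2$ with $p_c(t_2)=2$.

\begin{cor}\label{cor:chi}
Fix $t>0$ and $k\ge1$. Then \eqref{eqn:limit} holds on $L^2(\gamma)$ if and only if $t\ge t_2$. The divergence $\chi^2(\mu_N\,|\,\gamma)=\int(h_N-1)^2\,d\gamma$ grows at least exponentially in $N$ if $t<t_2$, has a finite positive limit if $t=t_2$, and is asymptotic to a positive multiple of $1/N$ if $t>t_2$.
\end{cor}

\begin{proof}
By duality, the divergence equals $\delta_N(2)^2$. Apply Theorem~\ref{thm:main} with $p=2$.
\end{proof}

Theorem~\ref{thm:DO} can also be pushed in a second direction, by letting the polynomial depend on $N$. Put
\[
\eps_N(n)=\sup\left\{\left|\frac{\int f^2\,d\mu_N}{\int f^2\,d\gamma}-1\right|\ :\ f\ne0\text{ a polynomial on $\R^k$ of degree}\le n\right\}.
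\]

\begin{thm}\label{thm:degree}
Fix $t>0$ and $k\ge1$, and let $n=n(N)\ge1$. Then $\eps_N(n)\to0$ if and only if $n=o(N^{1/3})$. If $n\le N^{1/3}$, then $\eps_N(n)=O(n^{3/2}N^{-1/2})$. If $n/N^{1/3}\to\tau\in(0,\infty)$, then
\[
\frac{\int x_1^{2n}\,d\mu_N}{\int x_1^{2n}\,d\gamma}\longrightarrow\cosh\left(\kappa\,(2v\tau)^{3/2}\right),
\qquad\text{where }\kappa=\frac{I'''(\xi_0)}{12}>0 .
\]
\end{thm}

\begin{prop}\label{prop:orth}
Fix $t>0$ and $k\ge2$. Then \eqref{eqn:limit} holds for every $f\in L^1(\gamma)$ that does not depend on $x_1$.
\end{prop}

\begin{rem}\hfill
\begin{enumerate}[(1)]
\item Numerical evaluation of \eqref{eqn:pc} gives $t_2\approx0.805$, and the first limit in Theorem~\ref{thm:pc} is about $1.05$. No proof uses these values.
\item Corollary~1.3 of \cite{DO} treats base points whose direction has projection $\omega$ on $\R^k$. By the rotation used there, \eqref{eqn:limit} holds on $L^p$ for these base points whenever $p\ge p_c(t)$. This is sharp for $|\omega|=1$, while for $\omega=0$ all of $L^1$ is admissible by Proposition~\ref{prop:orth}. We do not determine the exponent for $0<|\omega|<1$.
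\end{enumerate}
\end{rem}

\section{A Formula for the Heat Kernel Using PDE}\label{sec:pde}

In this section we work on the unit sphere $S^{N-1}$, $N\ge4$, with normalized measure $\sigma$ and first coordinate $\xi$. Put
\[
\nu=\frac{N-3}2,\qquad \mathcal Jf=\big((1-\xi^2)f_\xi\big)_\xi .
\]
On functions of $\xi$ the Laplacian is $\mathcal J-2\nu\xi\pt_\xi$. Let $K_N(a,\xi)$ be the fundamental solution, with respect to $\sigma$ and based at the north pole, of
\[
\mathcal H=\pt_a-\frac1{2\nu}\Delta=\pt_a-\frac1{2\nu}\mathcal J+\xi\pt_\xi .
\]
Time $t$ on $S^{N-1}(\sqrt N)$ corresponds to $a=\nu t/N$.

\subsection{The characteristic curves}
Put $E_j=(j\pi/a)^2$. The product formula $Y=a\prod_{j\ge1}(1+E/E_j)$ gives
\[
L:=\frac{Y_E}{Y}=\sum_{j\ge1}\frac1{E+E_j}.
\]
Direct computation, using $\cosh^2a\lambda=1+EY^2$ and $\pt_E\cosh a\lambda=aY/2$, gives
\begin{equation}\label{eqn:identities}
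1-X^2=2YQ,\qquad X_a=X-2Q,\qquad X_E=Y\left(\frac a2-L\right).
\end{equation}
Let $L^{\rm o}$ and $L^{\rm e}$ be the parts of the sum $L$ over odd and even $j$.

\begin{lem}\label{lem:E}
For $a>0$, the set $\{E>-E_1:X\ge-1\}$ is a half-line $[E_-,\infty)$. On it, $L^{\rm e}<L^{\rm o}\le a/4$ and $X_E>0$, and $X$ increases from $-1$ to $\infty$. Hence $E(a,\xi)$ is well defined and smooth on $(0,\infty)\times[-1,1]$, and increasing in $\xi$. Also $E(a,e^{-a})=1$.
\end{lem}

\begin{proof}
For $E>-E_1$ the functions
\[
Y^{\rm o}=\cosh\frac{a\lambda}2=\prod_{j\text{ odd}}\Big(1+\frac E{E_j}\Big),\qquad Y^{\rm e}=\frac1\lambda\sinh\frac{a\lambda}2
\]
are positive. We have $1+X=2Y^{\rm o}(Y^{\rm o}-Y^{\rm e})$ and $L^{\rm o}=\pt_E\log Y^{\rm o}=aY^{\rm e}/(4Y^{\rm o})$. So $X\ge-1$ exactly when $L^{\rm o}\le a/4$, and the two equalities hold together. Since $L^{\rm o}$ decreases strictly from $\infty$ to $0$, this set is a half-line. Termwise comparison gives $L^{\rm e}<L^{\rm o}$, so $L<a/2$ and $X_E>0$ on it. Clearly $X\to\infty$ as $E\to\infty$, and $X(a,1)=e^{-a}$. Smoothness follows from the implicit function theorem.
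\end{proof}

Substituting $E=E(a,\xi)$, define two smooth functions on $(0,\infty)\times[-1,1]$:
\[
S(a,\xi)=\frac{(1+E)a}2-\log(2Y),\qquad A(a,\xi)=\frac{e^{a/2}}{2\sqrt{X_E}} .
\]
Let $D$ denote the derivative in $a$ at fixed $E$. By \eqref{eqn:identities},
\[
S_\xi=\frac{a/2-L}{X_E}=\frac1Y,\qquad D=\pt_a+V\pt_\xi,\quad\text{where } V=X_a=\xi-(1-\xi^2)S_\xi .
\]
We have $DS=\frac{1+E}2-Y^{-1}\cosh a\lambda=-Q/Y$. Subtracting $VS_\xi=(X-2Q)/Y$ gives
\begin{equation}\label{eqn:HJ}
S_a=\frac{Q-X}Y=-\frac{E-1}2=\frac12(1-\xi^2)S_\xi^2-\xi S_\xi .
\end{equation}
Since $X_{aE}=V_\xi X_E$, we also have $D\log A=\frac12(1-V_\xi)=\frac12\mathcal JS$.

For any smooth $B$, equation \eqref{eqn:HJ} cancels the terms of order $\nu$ in $\mathcal H(Be^{\nu S})$ and leaves $e^{\nu S}\big(DB-\frac12B\,\mathcal JS-\frac1{2\nu}\mathcal JB\big)$. Therefore
\begin{equation}\label{eqn:residual}
\mathcal H\big(Be^{\nu S}\big)=Be^{\nu S}\left(D\psi-\frac1{2\nu}\,\frac{\mathcal JB}B\right)\qquad\text{if } B=Ae^{\psi}.
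\end{equation}

\subsection{The comparison argument}
On compact time intervals in $(0,\infty)$ the error $\mathcal JA/A$ is bounded. As $a\to0$ it becomes singular at the south pole, and we absorb it with a bounded correction $\chi$. Put
\[
W=\frac{X_E}{a^2},\qquad \chi=\frac aW .
\]
The following lemma is proved in Appendix~\ref{apd:small}.

\begin{lem}\label{lem:small}
There are absolute constants $a_0,c_1,C_0,C_1>0$ such that the following hold for $0<a\le a_0$, $\xi\in[-1,1]$ and $|\eps|\le1$.
\begin{enumerate}[(i)]
\item $0<\chi\le C_0$ and $D\chi\ge c_1W^{-2}$.
\item The function $B=Ae^{\eps\chi}$ satisfies $|\mathcal JB|\le C_1W^{-2}B$.
\item For fixed $N$ and $\eps$, the measures $Ae^{\nu S+\eps\chi}\,d\sigma$ converge weakly, as $a\to0$, to a point mass at the north pole of weight
\[
b_\nu=\frac{e^\nu\,\Gamma(\nu+3/2)}{\sqrt{2\pi}\,\nu^{\nu+1}} .
\]
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:kernel}
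Fix $a_1>0$. As $N\to\infty$, uniformly in $0<a\le a_1$ and $-1\le\xi\le1$,
\[
K_N(a,\xi)=A(a,\xi)\,e^{\nu S(a,\xi)}\big(1+O(1/N)\big).
\]
\end{thm}

\begin{proof}
Let $M=C_1/(2c_1)$ and $\nu\ge M$. The functions $F^\pm=Ae^{\nu S\pm M\chi/\nu}$ are smooth on $(0,a_0]\times S^{N-1}$. By \eqref{eqn:residual} and Lemma~\ref{lem:small}(i), (ii), they satisfy $\mathcal HF^-\le0\le\mathcal HF^+$. Let $P_a$ be the semigroup generated by $\frac1{2\nu}\Delta$. For $0<a'<a\le a_0$ the maximum principle gives
\[
F^-(a)\le P_{a-a'}F^-(a'),\qquad P_{a-a'}F^+(a')\le F^+(a).
\]
Letting $a'\to0$ and using Lemma~\ref{lem:small}(iii), we get $F^-\le b_\nu K_N\le F^+$. By Stirling's formula $b_\nu=1+O(1/\nu)$. Since $\chi\le C_0$, there is a constant $C_2$ such that $|\log(K_N/(Ae^{\nu S}))|\le C_2/\nu$ for $a\le a_0$.

On $[a_0,a_1]\times[-1,1]$ we have $|\mathcal JA|\le2C_3A$ for some $C_3$, by compactness. By \eqref{eqn:residual}, the choices $\psi=\pm(C_2+C_3a)/\nu$ give a supersolution and a subsolution. They enclose $K_N$ at time $a_0$, and hence on $[a_0,a_1]$.
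\end{proof}

\section{The Rate Function and the Critical Exponent}\label{sec:rate}

From now on $a=t/2$, and primes on functions of $\xi$ denote $\xi$-derivatives. By \eqref{eqn:identities}, the function in \eqref{eqn:pc} is
\[
I(\xi)=-S(\xi)-\log(1-\xi^2).
\]
At $\xi_0$ we have $E=1$, $Y=w/(2\xi_0)$, $S=-\log w$ and $I=0$.

\subsection{The direction of the pole}

\begin{lem}\label{lem:signs}
On $(-1,1)$ we have $S''\le0$, $S'''\ge0$ and $S''''\le0$. Consequently $I''''>0$.
\end{lem}

\begin{proof}
Call a function of $E\in(E_-,\infty)$ completely monotone if $(-\pt_E)^n$ of it is nonnegative for all $n\ge0$. This class is closed under sums, products and finite pointwise limits. It contains $L$ and $1/Y=a^{-1}\prod_j(1+E/E_j)^{-1}$. Since $0<L<a/2$, it also contains
\[
\frac1{X_E}=\frac1Y\sum_{n\ge0}\Big(\frac2a\Big)^{n+1}L^n .
\]
So the operator $-\pt_\xi=X_E^{-1}(-\pt_E)$ preserves the class. Apply it three times to $S'=1/Y$. The last claim follows because $-\log(1-\xi^2)$ has a positive fourth derivative.
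\end{proof}

\begin{lem}\label{lem:T}
The function $T(E)=\dfrac{X-\xi_0}{(E-1)Y}$ extends smoothly to $E=1$. On $(-E_1,\infty)$ it satisfies $T>0$ and $T_E<0$, and $T(1)=v/(2w)$. Moreover,
\begin{equation}\label{eqn:U}
I'(\xi)=\frac{E-1}{2Q}=(\xi-\xi_0)\,U(\xi),\qquad U(\xi):=\frac1{(1-\xi^2)\,T(E)} .
\end{equation}
In particular $I'(\xi_0)=0$ and $I''(\xi_0)=2/v$.
\end{lem}

\begin{proof}
The partial fraction expansions of $\coth$ and $1/\sinh$ give
\[
\frac{X-\xi_0}Y=\lambda\coth a\lambda-1-\frac{\xi_0\lambda}{\sinh a\lambda}
=\frac{1-\xi_0}a-1+\frac2a\sum_{j\ge1}\big(1-(-1)^j\xi_0\big)\frac E{E+E_j}.
\]
The left side vanishes at $E=1$. Subtracting the value there and dividing by $E-1$, we find
\[
T(E)=\frac2a\sum_{j\ge1}\frac{\big(1-(-1)^j\xi_0\big)E_j}{(1+E_j)(E+E_j)} .
\]
Since $0<\xi_0<1$, every term is positive and has a negative derivative. At $E=1$ we have $L=\frac12(a\coth a-1)$, so $T(1)=X_E/Y=a/2-L=v/(2w)$. Finally,
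\[
I'=-\frac1Y+\frac{2X}{2YQ}=\frac{E-1}{2Q}=\frac{(E-1)Y}{1-\xi^2},
\]
which is \eqref{eqn:U}.
\end{proof}

Put $g(\xi)=I(\xi)/(\xi-\xi_0)^2$, extended by $g(\xi_0)=1/v$. Then $p_c=1/(v\inf g)$.

\begin{lem}\label{lem:g}
The function $g$ is positive and smooth, $g''>0$ on $(-1,1)$, and $g$ attains its minimum at a unique point $\xi_*\in(-1,0)$. Furthermore,
\[
I'''(\xi_0)>0,\qquad 1<p_c<\infty,\qquad p_c\,w>1-\xi_*^2 .
\]
\end{lem}

\begin{proof}
With $\xi_s=\xi_0+s(\xi-\xi_0)$, Taylor's formula and \eqref{eqn:U} give
\begin{equation}\label{eqn:g}
g(\xi)=\int_0^1(1-s)\,I''(\xi_s)\,ds=\int_0^1s\,U(\xi_s)\,ds .
\end{equation}
The first expression and Lemma~\ref{lem:signs} show that $g''>0$. By Lemma~\ref{lem:T}, $U>0$ everywhere and $U'>0$ on $[0,1)$. So the second expression shows that $g>0$, and that $g'>0$ on $[0,1)$. As $g\to\infty$ at $-1$, the minimum is attained at a unique $\xi_*\in(-1,0)$. It follows that $I'''(\xi_0)=6g'(\xi_0)>0$ and $1<p_c=g(\xi_0)/g(\xi_*)<\infty$.

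Let $E_*=E(a,\xi_*)$, so that $E_*<1$. The equation $g'(\xi_*)=0$ says that $U(\xi_*)=2g(\xi_*)=2/(vp_c)$. Hence
\[
p_c\,w=(1-\xi_*^2)\,\frac{T(E_*)}{T(1)}>1-\xi_*^2 .\qedhere
\]
\end{proof}

\subsection{The orthogonal directions}
Let $\B$ be the open unit ball of $\R^k$, with points $\mb z=(\xi,\eta)\in\R\times\R^{k-1}$. Put $\mb z_0=(\xi_0,0)$, $\mb z_*=(\xi_*,0)$ and
\begin{align*}
\Phi(\mb z)&=-S(\xi)-\log(1-|\mb z|^2)=I(\xi)-\log\Big(1-\frac{|\eta|^2}{1-\xi^2}\Big),\\
\Psi(\mb z)&=\frac{(\xi-\xi_0)^2}v+\frac{|\eta|^2}w .
\end{align*}
These will be the exponential rates of $\mu_N$ and of $\gamma$. By Lemma~\ref{lem:T}, they agree to second order at $\mb z_0$. The next proposition is the reason why $p_c$ does not depend on $k$.

\begin{prop}\label{prop:key}
The function $R=p_c\Phi-\Psi$ is nonnegative on $\B$ and tends to $\infty$ at the boundary. It vanishes only at $\mb z_0$ and $\mb z_*$, and its Hessian is positive definite at both points.
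\end{prop}

\begin{proof}
The boundary behavior is clear because $S$ and $\Psi$ are bounded. On the axis,
\begin{equation}\label{eqn:axis}
R(\xi,0)=p_c\,(\xi-\xi_0)^2\big(g(\xi)-g(\xi_*)\big).
\end{equation}
By Lemma~\ref{lem:g} this is nonnegative, and its only zeros are $\xi_0$ and $\xi_*$, where its second derivative is positive. This settles $k=1$.

Let $k\ge2$. For fixed $\xi$, $R$ is a strictly convex function of $|\eta|^2$, with derivative
\[
\frac{p_c}{1-|\mb z|^2}-\frac1w .
\]
This derivative is positive at $\mb z_0$ and at $\mb z_*$, by Lemma~\ref{lem:g}. The mixed derivatives vanish on the axis, so both Hessians are positive definite. Whenever $1-\xi^2\le p_cw$, the minimum over $\eta$ is attained only at $\eta=0$, and \eqref{eqn:axis} applies. So we are done if $p_cw\ge1$.

Otherwise put $\zeta=\sqrt{1-p_cw}$. Lemma~\ref{lem:g} gives $\xi_*<-\zeta$ and $\zeta<\xi_0$. It remains to show that $r(\xi):=\min_\eta R(\xi,\eta)$ is positive for $|\xi|<\zeta$. For these $\xi$ the minimum is attained where $1-|\mb z|^2=p_cw$. Thus $r$ is $C^1$ on $(-1,1)$, with
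\[
r'(\xi)=-p_cS'(\xi)-\frac{2(\xi-\xi_0)}v+\frac{2p_c\,\xi}{\min(1-\xi^2,\,p_cw)} .
\]
The derivative of the last term is $2p_c(1+\xi^2)/(1-\xi^2)^2$ on $(-1,-\zeta)$, where it decreases and exceeds $2/w$. It equals $2/w$ on $(-\zeta,\zeta)$. Since also $S'''\ge0$, the function $r'$ is concave on $(-1,\zeta]$.

Now $r(\xi_*)=r'(\xi_*)=0$ and $r''(\xi_*)>0$. By concavity of $r'$, the function $r$ first increases strictly on $[\xi_*,\zeta]$, and is nonincreasing on the rest of this interval, if any remains. Since $r(\zeta)>0$ by \eqref{eqn:axis}, we conclude that $r>0$ on $(\xi_*,\zeta]$.
\end{proof}

\section{A Proof via the Density Ratio}\label{sec:proof}

Constants in this section may depend on $t$, $k$ and $p$, and $N$ is large. We identify $\mb x\in\R^k$ with
\[
\mb z=\frac{(x_1+m(t,N),\,\mb y)}{\sqrt N}=\mb z_0+\frac{\mb x}{\sqrt N}+O(1/N).
\]
The measure $\mu_N$ is carried by $\{\mb z\in\B\}$ and has a bounded density. Hence every $f\in L^1(\gamma)$ is $\mu_N$-integrable.

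\subsection{The two densities}

\begin{lem}\label{lem:density}
There are smooth positive functions $G,\tilde G$ on $[-1,1]$ such that, uniformly for $\mb z\in\B$,
\begin{align}
h_N(\mb x)\,u(\mb x)&=G(\xi)\,(1-|\mb z|^2)^{-(k+2)/2}\,e^{-N\Phi(\mb z)/2}\big(1+O(1/N)\big),\label{eqn:mu}\\
u(\mb x)&=\tilde G(\xi)\,e^{-N\Psi(\mb z)/2}\big(1+O(1/N)\big).\label{eqn:gamma}
\end{align}
There is a constant $\kappa'$ such that, for each fixed $M$ and uniformly for $|\mb x|\le MN^{1/6}$,
\begin{equation}\label{eqn:local}
\log h_N(\mb x)=\frac{P(\mb x)}{\sqrt N}+O\Big(\frac{1+|\mb x|^4}N\Big),\qquad
P(\mb x)=-\kappa x_1^3-\frac{\xi_0}{w^2}\,x_1|\mb y|^2+\kappa'x_1 .
\end{equation}
In particular, $|h_N-1|\le C_M(1+|\mb x|^3)/\sqrt N$ on this set.
\end{lem}

\begin{proof}
The heat kernel depends only on $\xi$, so the density of $\mu_N$ is
\[
K_N\Big(\frac{\nu t}N,\xi\Big)\,\frac{\Gamma(N/2)}{(\pi N)^{k/2}\,\Gamma((N-k)/2)}\,(1-|\mb z|^2)^{(N-k-2)/2}.
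\]
The middle factor is $(2\pi)^{-k/2}(1+O(1/N))$, and $\nu t/N=a(1-3/N)$. Theorem~\ref{thm:kernel} and Taylor's formula in $a$ give \eqref{eqn:mu} with
\[
G=(2\pi)^{-k/2}A\,e^{-\frac32(S+aS_a)} .
\]
Substituting $x_1=\sqrt N\,(\xi-\xi_0e^{t/(2N)})$ in $u$ gives \eqref{eqn:gamma} with
\[
\tilde G=(2\pi)^{-k/2}\,v^{-1/2}\,w^{(1-k)/2}\,e^{t\xi_0(\xi-\xi_0)/(2v)} .
\]

At $\xi_0$ we have $S=-\log w$, $S_a=0$ and $X_E=YT(1)=v/(4\xi_0)$, so $A=v^{-1/2}$. Thus the prefactors in \eqref{eqn:mu} and \eqref{eqn:gamma} agree at $\mb z_0$. Their ratio is smooth near $\mb z_0$ and even in $\eta$, and its logarithm contributes the term $\kappa'x_1$. Finally,
\[
\Phi-\Psi=2\kappa(\xi-\xi_0)^3+\frac{2\xi_0}{w^2}(\xi-\xi_0)|\eta|^2+O(|\mb z-\mb z_0|^4),
\]
which gives \eqref{eqn:local}.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The case $p<p_c$.} Since $\beta p<1$, we have $f_\beta\in L^p(\gamma)$. At $\mb z_*$,
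\[
\frac{\beta(\xi-\xi_0)^2}v-\Phi=(\beta p_c-1)\,I(\xi_*)>0 .
\]
By continuity and \eqref{eqn:mu}, the function $f_\beta h_Nu$ is at least $e^{cN}$ for $\mb z$ in a fixed ball around $\mb z_*$. This proves (i), and shows that \eqref{eqn:limit} fails on $L^p(\gamma)$.

\smallskip
For the other two cases, let $q=p/(p-1)$, so that $\delta_N(p)=\|h_N-1\|_q$. By Lemma~\ref{lem:density} and the identity $q=(q-1)p$,
\begin{equation}\label{eqn:power}
h_N^q\,u=G^q\,\tilde G^{1-q}\,(1-|\mb z|^2)^{-q(k+2)/2}\,e^{-N(q-1)(p\Phi-\Psi)/2}\big(1+O(1/N)\big).
\end{equation}
For $p\ge p_c$, Proposition~\ref{prop:key} gives $\Phi\ge0$ and $p\Phi-\Psi\ge0$. As $S$ and $\Psi$ are bounded,
\[
(1-|\mb z|^2)^{-1}=e^{\Phi+S}\le Ce^{p\Phi-\Psi}.
\]
Hence, on $\B$,
\begin{equation}\label{eqn:dom}
h_N^q\,u\le C\,e^{-N(q-1)(p\Phi-\Psi)/4}.
\end{equation}
Note also that $N\Psi\ge c|\mb x|^2-C$.

\smallskip
\emph{The case $p>p_c$.} Here $p\Phi-\Psi\ge(p/p_c-1)\Psi$, so \eqref{eqn:dom} gives $h_N^qu\le Ce^{-c|\mb x|^2}$ on $\R^k$. The region $|\mb x|>N^{1/6}$ therefore contributes $O(e^{-cN^{1/3}})$ to $\|h_N-1\|_q^q$. On the remaining region, \eqref{eqn:local} and dominated convergence apply. We obtain
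\[
\sqrt N\,\|h_N-1\|_q\longrightarrow\|P\|_q ,
\]
and the limit is positive because $\kappa>0$. This proves (iii), and \eqref{eqn:limit} on $L^p(\gamma)$.

\smallskip
\emph{The case $p=p_c$.} Fix a closed ball in $\B$ centered at $\mb z_*$ and not containing $\mb z_0$. Let $\Omega_N$ be the corresponding set of points $\mb x$, so that $\gamma(\Omega_N)\to0$. Outside this ball, Proposition~\ref{prop:key} gives $R\ge c\Psi$. Hence $h_N^qu\le Ce^{-c|\mb x|^2}$ outside $\Omega_N$. Since $h_N\to1$ pointwise, dominated convergence gives
\[
\big\|(h_N-1)\mb 1_{\Omega_N^c}\big\|_q\longrightarrow0 .
\]
Inside the ball, $R$ has the single nondegenerate zero $\mb z_*$. As $d\mb x=N^{k/2}d\mb z$, Laplace's method applied to \eqref{eqn:power} shows that $\int_{\Omega_N}h_N^q\,d\gamma$ converges to some $\Lambda\in(0,\infty)$. Thus $\|h_N-1\|_q\to\Lambda^{1/q}$, which is (ii).

For a fixed $f\in L^p(\gamma)$, H\"older's inequality gives
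\[
\left|\int f\,(h_N-1)\,d\gamma\right|\le\|f\|_p\,\big\|(h_N-1)\mb 1_{\Omega_N^c}\big\|_q+\big\|f\mb 1_{\Omega_N}\big\|_p\,\|h_N-1\|_q .
\]
Both terms tend to $0$, the second because $\gamma(\Omega_N)\to0$. So \eqref{eqn:limit} holds on $L^{p_c}(\gamma)$.
\end{proof}

\subsection{Polynomials of growing degree and the orthogonal coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Let $f$ be a polynomial of degree at most $n$ with $\|f\|_2=1$, and suppose that $n\le\tau_1N^{1/3}$ for a fixed $\tau_1$. We use the hypercontractive bound $\|f\|_s\le(s-1)^{n/2}$ for $s\ge2$, see \cite[Thm.~5.10]{Janson}.

Fix $p>p_c$ with conjugate exponent $q$, so that $\|h_N\|_q$ is bounded. H\"older's inequality with exponents $q,2p,2p$ gives
\begin{equation}\label{eqn:tail}
\int_{|\mb x|>MN^{1/6}}f^2\,(h_N+1)\,d\gamma\le C(4p-1)^n\,e^{-cM^2N^{1/3}}\le Ce^{-N^{1/3}},
\end{equation}
once $M$ is large enough in terms of $\tau_1$.

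The recurrence for Hermite polynomials gives $\|x_jf\|_2\le2\sqrt{n+1}$. Applying it twice, we find
\[
\int f^2|\mb x|^3\,d\gamma\le\big\||\mb x|f\big\|_2\,\big\||\mb x|^2f\big\|_2\le Cn^{3/2}.
\]
Together with \eqref{eqn:tail} and the last claim of Lemma~\ref{lem:density}, this proves $\eps_N(n)=O(n^{3/2}N^{-1/2})$.

Now let $n/N^{1/3}\to\tau$ and $f=x_1^n/\|x_1^n\|_2$. Under the probability measure $f^2d\gamma$, the sign of $x_1$ is uniform, $x_1^2/v$ is chi-squared with $2n+1$ degrees of freedom, and $\mb y$ has its original law. So $N^{-1/6}x_1$ converges in law to $\pm\sqrt{2v\tau}$ with a uniform sign. Take $M>\sqrt{2v\tau}$ large enough for \eqref{eqn:tail}. By \eqref{eqn:local}, the variable $h_N\mb 1_{\{|\mb x|\le MN^{1/6}\}}$ is uniformly bounded and converges in law to $\exp(\mp\kappa(2v\tau)^{3/2})$. Taking expectations gives the stated limit.

Finally, if $n\ne o(N^{1/3})$, then $n\ge\tau N^{1/3}$ along a subsequence, for some $\tau>0$. The monomials $x_1^{\lfloor\tau N^{1/3}\rfloor}$ show that $\eps_N(n)\not\to0$.
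\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
Put $\Theta(s)=s-1-\log s\ge0$ and $\ell=1-|\mb z|^2$. Then
\[
\Phi=\Phi_0(\xi)+\frac{|\eta|^2}w+\Theta\Big(\frac\ell w\Big),\qquad
\Phi_0(\xi)=-S(\xi)-\log w+1-\frac{1-\xi^2}w .
\]
We have $\Phi_0(\xi_0)=\Phi_0'(\xi_0)=0$, and $\Phi_0''\ge2/w$ by Lemma~\ref{lem:signs}. Hence $\Phi_0\ge(\xi-\xi_0)^2/w$. For $N\ge k+2$,
\[
\ell^{-(k+2)/2}\,e^{-N\Theta(\ell/w)/2}\le(e/w)^{(k+2)/2}.
\]
So \eqref{eqn:mu} gives $h_Nu\le Ce^{-|\mb x|^2/(2w)}$. Integrating out $x_1$, we see that the $\mb y$-marginal of $\mu_N$ is at most a constant multiple of that of $\gamma$. The functionals $f\mapsto\int f\,d\mu_N$ are therefore uniformly bounded on the functions of $\mb y$ in $L^1(\gamma)$. They converge on bounded functions by Theorem~\ref{thm:main}, and these are dense.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:small}}\label{apd:small}

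Let $0<a\le1/4$ and $\xi=\cos\theta$ with $0\le\theta\le\pi$. Implied constants are absolute, except in the proof of (iii). Put $Z=a^2E$ and $\phi(Z)=\cosh\sqrt Z$. Then
\[
Y=2a\phi'(Z),\qquad X=\phi-2a\phi',\qquad W=X_Z=\phi'-2a\phi'' .
\]
We have $-\pi^2<Z<1$, because $\cosh1-a\sinh1>1$. From $\phi'=\frac12\prod_j(1+Z/(j\pi)^2)$ we see that $\phi'\asymp Z+\pi^2$ and $\phi''>0$ on $[-\pi^2,1]$.

The equation $X=\cos\theta=\phi(-\theta^2)$ reads
\begin{equation}\label{eqn:Z}
\int_{-\theta^2}^Z\phi'(s)\,ds=2a\,\phi'(Z).
\end{equation}
So $Z>-\theta^2$, and the left side is comparable to $(Z+\theta^2)(Z+\pi^2)$. It follows that $Z+\theta^2\asymp a$.

Next, $W=\phi'\cdot(1-2L/a)$ by \eqref{eqn:identities}. By Lemma~\ref{lem:E},
\[
L\le\frac a4+\sum_{j\text{ even}}\frac{a^2}{(j^2-1)\pi^2}=\frac a4+\frac{a^2}{2\pi^2},
\]
so $\phi'/4\le W\le\phi'$. Altogether,
\begin{equation}\label{eqn:sizes}
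Z=-\theta^2+O(a),\qquad W\asymp\phi'(Z)\asymp a+\pi-\theta .
\end{equation}
In particular $a\lesssim W\lesssim1$ and $1-\xi^2\lesssim W^2$.

\begin{proof}[Proof of (i)]
The bound on $\chi$ follows from $a\lesssim W$. Since $DZ=2Z/a$, we have $DW=-2\phi''+2ZW_Z/a$. Therefore
\[
W^2D\chi=W-a\,DW=\phi'-2Z\phi''+4aZ\phi''' .
\]
On $[-\pi^2,0]$ the terms $\phi'$ and $-2Z\phi''$ are nonnegative and have no common zero. Since $Z\le Ca$, the right side is bounded below by a constant $c_1>0$ for $a\le a_0$, if $a_0$ is small enough.
\end{proof}

\begin{proof}[Proof of (ii)]
We have $\log B=\frac a2-\log(2a)-\frac12\log W+\eps a/W$ and $\pt_\xi=W^{-1}\pt_Z$. The derivatives $W_Z$ and $W_{ZZ}$ are bounded, and $a\lesssim W\lesssim1$. So
\[
(\log B)_\xi=O(W^{-2}),\qquad(\log B)_{\xi\xi}=O(W^{-4}).
\]
Using $1-\xi^2\lesssim W^2$, we get
\[
\frac{\mathcal JB}B=(1-\xi^2)\big[(\log B)_{\xi\xi}+(\log B)_\xi^2\big]-2\xi(\log B)_\xi=O(W^{-2}).\qedhere
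\]
\end{proof}

\begin{proof}[Proof of (iii)]
In the present variables,
\[
F:=Ae^{\nu S+\eps\chi}=\frac{e^{(\nu+1)a/2+\eps\chi}}{2a\sqrt W\,(4a\phi')^\nu}\,e^{\nu Z/(2a)},\qquad
d\sigma=\frac{\Gamma(\nu+3/2)}{\sqrt\pi\,\Gamma(\nu+1)}\,\sin^{2\nu+1}\theta\,d\theta .
\]
By \eqref{eqn:sizes}, $F\to0$ uniformly on $\theta\ge\theta_1$ for each $\theta_1>0$. Also $F\le C_\nu\,a^{-\nu-1}e^{-\nu\theta^2/(2a)}$ for $\theta\le\pi/2$.

Put $\theta=s\sqrt a$ and let $a\to0$ with $s$ fixed. Then $Z\to0$ and $\chi\to0$, both $\phi'$ and $W$ tend to $\frac12$, and $(Z+\theta^2)/a\to2$ by \eqref{eqn:Z}. Hence
\[
a^{\nu+1}F\longrightarrow2^{-\nu-1/2}\,e^\nu\,e^{-\nu s^2/2}.
\]
Since $\int_0^\infty s^{2\nu+1}e^{-\nu s^2/2}\,ds=2^\nu\,\Gamma(\nu+1)\,\nu^{-\nu-1}$, dominated convergence shows that the total mass tends to $b_\nu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pc}}\label{apd:pc}

\noindent\emph{Monotonicity.} Regard all quantities as functions of $a=t/2$. Since $g''>0$, the point $\xi_*$ is a smooth function of $a$, and so is $p_c$. As $\xi_*$ is a critical point, we may hold $\xi=\xi_*$ fixed when differentiating
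\[
\log p_c=2\log|\xi-\xi_0|-\log v-\log I .
\]
We have $\pt_a\xi_0=-\xi_0$ and $\pt_av=2(w-v)$. By \eqref{eqn:HJ} and \eqref{eqn:U}, $I_a=(E-1)/2=QI'$. At $\xi_*$ we have $I'/I=2/(\xi-\xi_0)$, and the definition of $T$ gives $Q=\xi-(\xi-\xi_0)/(2T)$. Therefore
\[
\frac{d}{da}\log p_c=\frac{2(\xi_0-Q)}{\xi_*-\xi_0}-\frac{2w}v+2=\frac1{T(E_*)}-\frac1{T(1)} .
\]
This is negative by Lemma~\ref{lem:T}, because $E_*<1$.

\medskip
\noindent\emph{Small time.} We have $S=\frac a2+\frac Z{2a}-\log(4a\phi')$. By \eqref{eqn:sizes}, $tI(\cos\theta)\to\theta^2$ as $t\to0$, for each $\theta\in(0,\pi)$. So the convex functions $tg$ converge pointwise on $(-1,1)$, and hence locally uniformly, to
\[
g_0(\cos\theta)=\frac{\theta^2}{(1-\cos\theta)^2}.
\]
Since $g_0(-\frac12)=16\pi^2/81$ is smaller than $g_0(0)=g_0(-1^+)=\pi^2/4$, convexity keeps $\xi_*$ in a compact subset of $(-1,1)$. Thus $tg(\xi_*)\to\min g_0$. With $v\sim t^2/2$, this gives the first limit.

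\medskip
\noindent\emph{Large time.} As a function of $\lambda$,
\[
T=\frac1{\lambda^2-1}\Big(\lambda\coth a\lambda-1-\frac{\xi_0\lambda}{\sinh a\lambda}\Big)
\]
is holomorphic near the disc $|\lambda-1|\le\frac12$. As $a\to\infty$ it converges to $1/(\lambda+1)$ uniformly on the boundary circle. Hence it converges inside the disc, together with its derivative.

For real $\lambda$ with $|\lambda-1|\le\xi_0$ we have $Y\sim1/(2\xi_0)$, because $a\xi_0\to0$. It follows that
\[
X-\xi_0=(\lambda^2-1)\,YT=(1+o(1))\,\frac{\lambda-1}{2\xi_0}.
\]
So, uniformly for bounded $y$, the point $\xi=\xi_0(1+y)$ corresponds to $\lambda=1+\xi_0^2\,(2y+o(1))$. Consequently,
\[
\frac v2\,U(\xi)=\frac{1-\xi_0^2}{1-\xi^2}\cdot\frac{T(1)}{T(E)}=1+\xi_0^2\big(y^2+3y+o(1)\big).
\]
By \eqref{eqn:g}, $v\,g(\xi)=1+\xi_0^2\big(\frac12y^2+2y+o(1)\big)$. The quadratic has minimum $-2$, at $y=-2$. Since $g$ is convex, its global minimum satisfies $1/p_c=v\min g=1-(2+o(1))\,e^{-t}$. This is the second limit. \qed

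\end{document}
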